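# HOW FAR BREGMAN CQ METHODS CAN BE ACCELERATED: OPTIMAL EXPONENTS FOR SPLIT FEASIBILITY WITH HÖLDER KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Liu and Cho for split variational inequalities uses, in the image space, a Bregman kernel $g$ whose gradient need not be Lipschitz. We determine how fast methods of this type can be when both operators vanish, that is, for the split feasibility problem. We consider deterministic methods that observe only Bregman projections of points $Ax$, together with the values and gradients of $g$ at these points and at their projections. For strongly convex kernels of Hölder class $C^s$, the optimal dimension-free number of queries for residual $\varepsilon$ grows in $1/\varepsilon$ with exponent $4s/(3s-2)$ for $1<s\le2$, exponent $8-3s$ for $2\le s\le7/3$, and exponent $1$ for $7/3\le s\le3$. The bounds match up to a constant for $s\le2$, and up to a factor $\varepsilon^{-o(1)}$ for $s>2$.

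**Keywords.** Acceleration; Bregman projection; CQ method; Lower complexity bound; Split variational inequality problem.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. The split variational inequality problem [2] asks for a solution of a variational inequality for $F_1$ on $C$ whose image under $A$ solves a variational inequality for $F_2$ on $Q$. For $F_1=F_2=0$, it becomes the split feasibility problem [3]:
$$\text{find } x^*\in C \text{ such that } Ax^*\in Q. \tag{1.1}$$

Byrne's CQ algorithm [4] solves (1.1) by projecting only points of the form $Ax$ onto $Q$. Hao and Zhao [5] introduced a Bregman version with a kernel $f$ on $H_1$. Liu and Cho [1] added a second kernel $g$ on $H_2$ and allowed pseudomonotone operators. On (1.1), their algorithm reads
$$\begin{cases}p_n=\Pi_Q^g(Ax_n),\\ y_n=\nabla f^*\big(\nabla f(x_n)-\alpha_nA^*(\nabla g(Ax_n)-\nabla g(p_n))\big),\\ x_{n+1}=\nabla f^*\big(\lambda_n\nabla f(x_1)+(1-\lambda_n)\nabla f(\Pi_C^fy_n)\big),\end{cases}\tag{1.2}$$
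where $\alpha_n$ is chosen by comparing $D_f(y_n,x_n)$ with $D_g(Ay_n,Ax_n)$. Their kernels are strongly convex and uniformly Fréchet differentiable on bounded sets. They give no rate. See [8] for a recent Bregman framework for more general split problems.

How much can be gained over (1.2) by better step sizes, inertia, or memory? For $g=\frac12\|\cdot\|^2$, the direction in (1.2) is the gradient of the convex function $\frac12\operatorname{dist}(Ax,Q)^2$, and Nesterov's method [6] reaches residual $\varepsilon$ in $O(1/\varepsilon)$ steps. For other kernels the direction need not be a gradient, and $D_g$ need not be jointly convex [7].

The closest published lower bounds known to us concern minimization. Dragomir et al. [9] ruled out acceleration of Bregman gradient methods under relative smoothness alone, and Aguirre and Ostrovskii [10] treated the entropy kernel. Hanzely et al. [11] obtained acceleration under a scaling condition. That obstruction disappears when the kernel is strongly convex with Lipschitz gradient, since relative smoothness is then ordinary smoothness. We show that for Bregman CQ methods an obstruction persists even for twice differentiable kernels, and that it grows when $\nabla g$ is not Lipschitz.

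Let $\mathcal N_s(\varepsilon)$ be the optimal worst-case number of queries of a deterministic CQ-type method for kernels of class $C^s$ (Definitions 2.1 and 2.2). Our results are as follows.

(i) For $1<s\le2$, $\mathcal N_s(\varepsilon)=\Theta(\varepsilon^{-4s/(3s-2)})$. The exponent tends to $4$ as $s\downarrow1$.

(ii) For $2<s\le3$, $\mathcal N_s(\varepsilon)=\varepsilon^{-\max\{1,\,8-3s\}+o(1)}$. Thus the Euclidean exponent is attainable over the class exactly when the Hölder exponent of the Hessian is at least $1/3$.

(iii) All these kernels satisfy assumption (A3) of [1]. The lower bounds apply to every method for split variational inequalities that is of CQ type when $F_1=F_2=0$.

The lower bounds use the resisting oracle of Nemirovski and Yudin [13] and local smoothing as in [14]. The additional ingredient is a set $Q$ whose next constraint rises as the earlier ones are satisfied. The upper bounds build on recursive regularization [16] and on accelerated proximal point methods [18, 19], whose errors accumulate as in [12].

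Section 2 fixes the model. Section 3 gives the algorithms, Section 4 gives the matching examples, and Section 5 concludes.

## 2. Preliminaries

For a differentiable strongly convex function $g$, put $D_g(y,z)=g(y)-g(z)-\langle\nabla g(z),y-z\rangle$. The Bregman projection $p=\Pi_Q^g(y)$ is the unique minimizer of $g-\langle\nabla g(y),\cdot\rangle$ on $Q$. It satisfies
$$\langle\nabla g(y)-\nabla g(p),q-p\rangle\le0,\quad\forall q\in Q.\tag{2.1}$$

**Definition 2.1.** Fix $L\ge2$. The class $\mathcal K_s(L)$ consists of the Fréchet differentiable, $1$-strongly convex functions $g:H_2\to\mathbb R$ with the following property.

(i) If $1<s\le2$, then $\|\nabla g(y)-\nabla g(z)\|\le L\max\{\|y-z\|^{s-1},\|y-z\|\}$.

(ii) If $2<s\le3$, then $g$ is $C^2$, $\|\nabla^2g(y)\|\le L$, and $\|\nabla^2g(y)-\nabla^2g(z)\|\le L\|y-z\|^{s-2}$.

**Definition 2.2.** A *CQ-type method* is a deterministic procedure that knows $s,L,\varepsilon,A,C$, and learns about $(g,Q)$ only through queries. A query at $x\in H_1$ returns
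$$p=\Pi_Q^g(Ax),\quad g(Ax),\quad\nabla g(Ax),\quad g(p),\quad\nabla g(p).$$
All other computation is free. An instance is *admissible* if $g\in\mathcal K_s(L)$, $\|A\|\le1$, and (1.1) has a solution of norm at most $1$. We let $\mathcal N_s(\varepsilon)$ be the least number of queries with which such a method finds $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon$ on every admissible instance, in arbitrary Hilbert spaces.

Method (1.2), with any fixed $f$, is of CQ type, each trial step being one query. For $x\in C$ and $F_1=F_2=0$, the error measure of [1, Section 4] equals $\frac12\operatorname{dist}(Ax,Q)^2$. Throughout, $0<\varepsilon\le1/2$, and implied constants may depend on $s$ and $L$.

**Lemma 2.1** ([12, 15]). *Let $\beta\in(0,1]$, and let $f$ be convex with $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\beta$ on a closed ball of radius $D$. Given $\beta$ and $M$, the fast gradient method minimizes $f$ on the ball to accuracy $e$ with $O(1+(MD^{1+\beta}/e)^{2/(1+3\beta)})$ evaluations of $f$ and $\nabla f$, independently of the dimension.*

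The next lemma is an instance of recursive regularization [16]; see [17] for the Hölder setting. We include a proof of the form we need.

**Lemma 2.2.** *Fix $\beta\in(0,1]$ and $M,\bar D\ge1$. Let $f$ be convex with $\|\nabla f(x)-\nabla f(y)\|\le M\max\{\|x-y\|^\beta,\|x-y\|\}$. Given $y_0$ and $D\in[\varepsilon,\bar D]$, one can compute a point $y$ with $O((D^\beta/\varepsilon)^{2/(1+3\beta)})$ evaluations, such that $\|\nabla f(y)\|\le\varepsilon$ whenever $f$ has a minimizer $z_0$ with $\|z_0-y_0\|\le D$.*

*Proof.* Put $D_k=4^{-k/\beta}D$, $\mu_k=2^{-k-2}\varepsilon/D_{k-1}$, $f_0=f$, and $f_k=f_{k-1}+\frac{\mu_k}2\|\cdot-y_{k-1}\|^2$. Let $z_k$ minimize $f_k$. Compute $y_k$ by minimizing $f_k$ to accuracy $\mu_kD_k^2/2$ on the ball of radius $D_{k-1}$ about $y_{k-1}$.

Comparing $f_k(z_k)$ with $f_k(z_{k-1})$ gives $\|z_k-y_{k-1}\|\le\|z_{k-1}-y_{k-1}\|$. By induction, $z_k$ lies in the ball and $\|y_k-z_k\|\le D_k$. Since $\sum_{i\le k}\mu_i\le2\mu_k$, the Hölder constant of $\nabla f_k$ on the ball is $O(1+\mu_kD_k^{1-\beta})$. By Lemma 2.1, stage $k$ costs $O(1+(2^{-k}D^\beta/\varepsilon)^{2/(1+3\beta)})$.

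For $k\le K$ we have $\|z_K-y_{k-1}\|\le2D_{k-1}$. Thus $\nabla f_K(z_K)=0$ gives
$$\|\nabla f(z_K)\|\le\sum_k2\mu_kD_{k-1}\le\varepsilon/2.$$
Hence $\|\nabla f(y_K)\|\le\varepsilon$ for a prescribed $K=O(\ln(2D^\beta/\varepsilon))$. Summing the costs completes the proof. □

## 3. The Algorithms and Complexity Analysis

We first remove $C$. Replace $A$, $Q$, and $g$ by $z\mapsto(z,Az)/\sqrt2$, $C\times Q$, and $(a,y)\mapsto\frac12\|a\|^2+g(y)$. The new kernel lies in $\mathcal K_s(2L)$, and one old query simulates one new query. If $z$ has new residual at most $\varepsilon/2$, then the metric projection of $z/\sqrt2$ onto $C$ has old residual at most $\varepsilon$. After renaming $L$ and $\varepsilon$, we may therefore assume the following.

**Assumption 3.1.** $C=H_1$, $\|A\|\le1$, $g\in\mathcal K_s(L)$, and $Ax^*\in Q$ for some $x^*$ with $\|x^*\|\le2$.

### 3.1. Kernels with Hölder gradient

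Let $1<s\le2$, $\beta=s-1$, and $G(x)=g(Ax)+\frac12\|x\|^2$. We use the middle step of (1.2) with $f=G$ and $\alpha_n=1$, and evaluate $\nabla G^*$ inexactly.

**Algorithm 1**

**Step 1:** Set $x_0=0$, $\omega_0=\nabla G(0)$, and $n=0$.

**Step 2:** Compute $p_n=\Pi_Q^g(Ax_n)$. If $\|Ax_n-p_n\|\le\varepsilon$, return $x_n$.

**Step 3:** Set $w_n=\nabla g(Ax_n)-\nabla g(p_n)$ and $\omega_{n+1}=\omega_n-A^*w_n$.

**Step 4:** Apply Lemma 2.2 to $G-\langle\omega_{n+1},\cdot\rangle$ from $x_n$, with tolerance $\varepsilon/2$ and $D=\varepsilon,2\varepsilon,4\varepsilon,\dots$, until its output $x_{n+1}$ satisfies $\|\nabla G(x_{n+1})-\omega_{n+1}\|\le\varepsilon/2$. Increase $n$ and go to Step 2.

**Theorem 3.1.** *Under Assumption 3.1 with $1<s\le2$, Algorithm 1 stops after $O(\varepsilon^{-2})$ iterations and $O(\varepsilon^{-4s/(3s-2)})$ queries.*

*Proof.* Let $z_n$ minimize $f_n=G-\langle\omega_n,\cdot\rangle$. Put $V_n=f_n(x^*)-f_n(z_n)\ge0$ and $d_n=\|z_{n+1}-x_n\|$. Since $z_0=0$, we have $V_0\le4L+4$.

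Suppose that iteration $n$ does not stop. Using $f_n(z_n)\le f_n(x_n)$, (2.1), and the three point identity, we obtain
$$\begin{aligned}V_{n+1}-V_n&\le\langle w_n,Ax^*-Az_{n+1}\rangle-\big(f_n(z_{n+1})-f_n(x_n)\big)\\&\le\langle w_n,p_n-Az_{n+1}\rangle-D_g(Az_{n+1},Ax_n)-\tfrac12d_n^2+\tfrac\varepsilon2d_n\\&=-D_g(Az_{n+1},p_n)-D_g(p_n,Ax_n)-\tfrac12d_n^2+\tfrac\varepsilon2d_n\\&\le-\tfrac14(\varepsilon^2+d_n^2).\end{aligned}$$
Thus $\sum_n(\varepsilon^2+d_n^2)\le4V_0$. This bounds both the number of iterations and the radii used in Step 4. The trial costs in Step 4 grow geometrically, so iteration $n$ uses
$$O\big((\max\{\varepsilon,d_n\}^\beta/\varepsilon)^{2/(1+3\beta)}\big)=O\big(\varepsilon^{-2(1-\beta)/(1+3\beta)}(1+d_n^2/\varepsilon^2)\big)$$
queries. Sum over $n$ and note that $2+2(1-\beta)/(1+3\beta)=4s/(3s-2)$. □

### 3.2. Kernels with Hölder Hessian

Since $\mathcal K_s(L)\subset\mathcal K_{7/3}(L)$ for $s\ge7/3$, it suffices to treat $\gamma:=s-2\in(0,1/3]$.

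Let $\iota_Q^*$ be the support function of $Q$. A *triple* is $\tau=(x,p,w)\in H_1\times Q\times H_2$ with $\iota_Q^*(w)<\infty$, and we always write $h=Ax-p$. A *metric* is a self-adjoint operator $B$ with $I\preceq B\preceq LI$, and $\|h\|_B^2=\langle Bh,h\rangle$. For $\mu>0$ and $c\in H_1$, define
$$\begin{aligned}\mathcal P(x,p)&=\tfrac12\|h\|_B^2+\tfrac\mu2\|x-c\|^2,\\ \mathcal D(w)&=\langle w,Ac\rangle-\tfrac1{2\mu}\|A^*w\|^2-\tfrac12\|w\|_{B^{-1}}^2-\iota_Q^*(w).\end{aligned}$$
Expanding the squares shows that the gap $\mathcal G^B_{\mu,c}(\tau)=\mathcal P(x,p)-\mathcal D(w)$ satisfies
$$\mathcal G^B_{\mu,c}(\tau)=\mathcal E^B(\tau)+\tfrac\mu2\|x-c+A^*w/\mu\|^2,\tag{3.1}$$
where
$$\mathcal E^B(\tau)=\iota_Q^*(w)-\langle w,p\rangle+\tfrac12\|w-Bh\|^2_{B^{-1}}\ge0.$$
Each triple has its own metric $B(\tau)=\int_0^1\nabla^2g(p+th)\,dt$, for which $B(\tau)h=\nabla g(Ax)-\nabla g(p)$. A gap written without a superscript is taken in this metric.

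**Lemma 3.1.** *Let $\tau,\tau'$ be triples and let $B,B'$ be metrics. Then:*

*(i) $\mathcal G^B_{\mu,c}(\tau)\le2L\,\mathcal G^{B'}_{\mu,c}(\tau)+\|(B-B')h\|^2$;*

*(ii) $\|h-h'\|^2+\mu\|x-x'\|^2\le4\big(\mathcal G^B_{\mu,c}(\tau)+\mathcal G^B_{\mu,c}(\tau')\big)$;*

*(iii) if $\|h\|,\|h'\|\le T$ and $d=\|x-x'\|+\|h-h'\|$, then $\|(B(\tau')-B(\tau))h'\|\le3LT^{\gamma+2/3}d^{1/3}$.*

*Proof.* Part (i) follows from (3.1) and
$$\tfrac12\|w-Bh\|^2_{B^{-1}}\le L\|w-B'h\|^2_{B'^{-1}}+\|(B-B')h\|^2.$$
For (ii), apply the parallelogram identity to $\mathcal P$, whose value at the midpoint is at least $\max\{\mathcal D(w),\mathcal D(w')\}$.

For (iii), note that $\|Ax-Ax'\|\le d$ and $\|p-p'\|\le d$. The left side is therefore at most $Ld^\gamma T$, which suffices if $d\ge T$. If $d\le T$, put $B=B(\tau)$ and write the vector as
$$[\nabla g(Ax')-\nabla g(Ax)-B(Ax'-Ax)]-[\nabla g(p')-\nabla g(p)-B(p'-p)].$$
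Every point of $[Ax,Ax']$ or $[p,p']$ is within $2T$ of every point of $[p,Ax]$. Each bracket thus has norm at most $L(2T)^\gamma d$, and (iii) follows. □

The following accelerated step works in all metrics at once.

**Lemma 3.2.** *Let $\theta\in(0,1)$, and let $\tau=(x,p,w)$ and $\tau'=(x',p',w')$ be triples. Put*
$$z=c-A^*w/\mu,\qquad y=(1-\theta)x+\theta(1-\theta)z+\theta^2c,\qquad\tau^+=(x',p',(1-\theta)w+\theta w').\tag{3.2}$$
*Then, for every metric $B$,*
$$\mathcal G^B_{\mu,c}(\tau^+)\le(1-\theta)\mathcal G^B_{\mu,c}(\tau)+\mathcal G^B_{\mu/\theta^2,y}(\tau').$$

*Proof.* Put $z'=c-A^*w'/\mu$. The definition of $\mathcal D$ gives
$$\mathcal D((1-\theta)w+\theta w')\ge(1-\theta)\mathcal D(w)+\theta\mathcal D(w')+\tfrac\mu2\theta(1-\theta)\|z-z'\|^2.$$
Applying (3.1) to $(x',p',w')$ and to $(x,p,w')$, we see that $\mathcal G^B_{\mu,c}(\tau^+)-(1-\theta)\mathcal G^B_{\mu,c}(\tau)$ is at most
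$$\mathcal E^B(\tau')+\tfrac\mu2\big[\|x'-z'\|^2-(1-\theta)\|x-z'\|^2-\theta(1-\theta)\|z-z'\|^2\big].$$
With $e=x'-y+\theta^2A^*w'/\mu$, we have the convex combination
$$x'-z'=(1-\theta)(x-z')+\theta(1-\theta)(z-z')+\theta^2(e/\theta^2).$$
The bracket is therefore at most $\|e\|^2/\theta^2$, and (3.1) gives the claim. □

Fix $\theta\in(0,1)$. We apply this step recursively.

**Algorithm 2:** $\operatorname{Prox}(\mu,c,\bar x,\bar p,S,\eta)$

**Step 1:** If $\mu\ge4L^2$, put $R(y)=\nabla g(y)-\nabla g(\Pi_Q^gy)$ and iterate $x\mapsto x^+=c-A^*R(Ax)/\mu$ from $\bar x$. As soon as $\frac\mu2\|x-x^+\|^2\le\eta S^2$, return $(x,\Pi_Q^g(Ax),R(Ax))$.

**Step 2:** Otherwise, set $\tau=(\bar x,\bar p,0)$. Perform $\lceil\log_2(L/\eta)\rceil$ passes, each consisting of $\lceil\theta^{-1}\ln(16L)\rceil$ executions of Step 3. Then return $\tau$.

**Step 3:** For the current $\tau=(x,p,w)$, compute $y$ by (3.2), call
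$$\tau'=\operatorname{Prox}\big(\mu/\theta^2,\ y,\ x,\ p,\ 3LS,\ \theta\eta/(576L^4)\big),$$
and replace $\tau$ by $\tau^+$.

**Lemma 3.3.** *For each integer $j\ge0$ there is $K_j\ge L$, depending only on $j$ and $L$, with the following property. Suppose that $\bar p\in Q$, $S>0$, and*
$$\mu\ge4L^2\theta^{2j},\qquad\|A\bar x-\bar p\|^2+\mu\|\bar x-c\|^2\le S^2,\qquad K_j\theta^{-2}\mu^{-1/2}S^{3\gamma}\le\eta\le1.\tag{3.3}$$
*Then Algorithm 2 returns $\tau$ with $\mathcal G_{\mu,c}(\tau)\le\eta S^2$ after $O_j(\theta^{-j}\ln^{j+1}(2/(\theta\eta)))$ queries.*

*Proof.* Suppose first that $\mu\ge4L^2$, which covers $j=0$. By (2.1), $\Pi_Q^g$ is $L$-Lipschitz. Hence $R$ is $2L^2$-Lipschitz, and the map in Step 1 is a $\frac12$-contraction. By (3.1), the quantity tested there is the gap. Its initial value is at most $2L^2S^2$, because $R(\bar p)=0$. So $O(\ln(2/\eta))$ queries suffice.

Now let $\mu<4L^2$, and assume the lemma for $j-1$. Since $\mathcal D(w)\le\mathcal P(\bar x,\bar p)$, every triple and every metric satisfy
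$$\|h\|^2+\mu\|x-c\|^2\le LS^2+2\mathcal G^B_{\mu,c}(\tau).\tag{3.4}$$
The initial gap is at most $LS^2$. It therefore suffices to show that a pass starting with gap at most $\Delta\in[\eta S^2,LS^2]$ ends with gap at most $\Delta/2$. We also maintain the bound $\|h\|\le T:=4L^2S$.

Let $\tau_0,\tau_1,\dots$ be the triples of the pass. Put
$$B=B(\tau_0),\qquad U_i=\mathcal G^B_{\mu,c}(\tau_i),\qquad m_i=\|(B(\tau_i)-B)h_i\|,\qquad\kappa=\frac{\theta\Delta}{32L}.$$
Assume that $U_{i-1}\le\Delta$, which holds for $i=1$. For $\tau_{i-1}=(x,p,w)$ we have $y-x=\theta[(1-\theta)(z-x)+\theta(c-x)]$. By (3.1) and (3.4),
$$\|h\|^2+\mu\theta^{-2}\|x-y\|^2\le\|h\|^2+\mu\|x-c\|^2+\mu\|x-z\|^2\le5LS^2.$$
Thus the recursive call satisfies (3.3) for $j-1$, provided that $K_j\ge1728L^5K_{j-1}$. Its output has gap at most $\theta\eta S^2/(64L^2)$, and (3.4) for that call gives $\|h_i\|\le T$. Lemmas 3.2 and 3.1(i) yield
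$$U_i\le(1-\theta)U_{i-1}+\kappa+m_i^2\le\Delta+m_i^2.\tag{3.5}$$

We claim that $m_i^2\le\kappa$. By Lemma 3.1(ii) and (iii), the bound $\mu<4L^2$, and (3.3), there is $c_L$ depending only on $L$ such that
$$m_i^6\le c_L\,\mu^{-1}S^{4+6\gamma}(2\Delta+m_i^2)\le c_LK_j^{-2}\theta^4\Delta^2(2\Delta+m_i^2).$$
If $m_i^2>\kappa$, then $2\Delta+m_i^2\le65Lm_i^2/\theta$, and so
$$\frac{\theta^2\Delta^2}{(32L)^2}<m_i^4\le65Lc_LK_j^{-2}\theta^3\Delta^2.$$
This is impossible when $K_j$ is large enough in terms of $L$, which proves the claim.

Now (3.5) gives $U_i\le(1-\theta)U_{i-1}+\theta\Delta/(16L)\le\Delta$, so the induction on $i$ continues. At the end of the pass, $U_i\le\Delta/(8L)$. By Lemma 3.1(i), $\mathcal G_{\mu,c}(\tau_i)\le\Delta/4+\kappa\le\Delta/2$. There are $O(\theta^{-1}\ln(2/\eta))$ recursive calls, which gives the query bound. □

**Theorem 3.2.** *Let Assumption 3.1 hold with $2<s\le7/3$. For every $a>0$, a CQ-type method reaches residual $\varepsilon$ with $O_a(\varepsilon^{-(8-3s)-a})$ queries.*

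*Proof.* Fix an integer $k\ge1$, and put
$$\theta=\varepsilon^{3\gamma/k},\qquad r=\theta^2\varepsilon^{1-3\gamma}/(64K_k).$$
Start with $c_0=x_0=0$ and $p_0=\Pi_Q^g(0)$. While $S_n:=\|Ax_n-p_n\|>\varepsilon$, set $\mu_n=S_n^2/r^2$ and
$$(x_{n+1},p_{n+1},w_{n+1})=\operatorname{Prox}(\mu_n,c_n,x_n,p_n,2S_n,1/32),\qquad c_{n+1}=c_n-A^*w_{n+1}/\mu_n.$$

If $\|x_n-c_n\|\le r$, then (3.3) holds with $j=k$, because $S_n>\varepsilon$ and $3\gamma\le1$. The returned gap is at most $S_n^2/8$, so (3.1) gives $\|x_{n+1}-c_{n+1}\|\le r$. Thus all the calls are valid. Since $\langle w_{n+1},Ax^*\rangle\le\iota_Q^*(w_{n+1})$,
$$\|c_n-x^*\|^2-\|c_{n+1}-x^*\|^2\ge\frac2{\mu_n}\mathcal D(w_{n+1})\ge r^2\Big(\frac{S_{n+1}^2}{S_n^2}-\frac14\Big).$$
If $S_0,\dots,S_J>\varepsilon$, summation and the arithmetic-geometric mean inequality give
$$4r^{-2}\ge J\big((\varepsilon/S_0)^{2/J}-\tfrac14\big).$$
Hence $J\le\max\{16r^{-2},2\log_2(S_0/\varepsilon)\}$. Here $S_0\le2\sqrt L$, since $D_g(p_0,0)\le D_g(Ax^*,0)$.

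Each call costs $O_k(\varepsilon^{-3\gamma}\ln^{k+1}(1/\varepsilon))$ queries. The total is $O_k(\varepsilon^{-(2-3\gamma)-12\gamma/k}\ln^{k+2}(1/\varepsilon))$. Since $2-3\gamma=8-3s$, it remains to take $k>4/a$. □

## 4. Worst-Case Examples

Let $H_1=C=\ell_2$. We use the Gaussian embedding [21]
$$\Phi(x)=e^{-\|x\|^2/2}\big(x^{\otimes n}/\sqrt{n!}\big)_{n\ge0},\qquad\langle\Phi(x),\Phi(z)\rangle=e^{-\|x-z\|^2/2}.$$
Let $E$ be the closed span of its values. The map $\Phi$ is smooth and $1$-Lipschitz. Every surjective isometry $J$ of $\ell_2$ induces a unitary $\hat J$ on $E$ with $\hat J\Phi(x)=\Phi(Jx)$. Taking translations for $J$ shows that each derivative of $\Phi$ is bounded.

Put $H_2=\ell_2\times\mathbb R\times E$, with points $y=(\xi,t,u)$, and $Ax=(x,0,0)$. For an orthonormal family $v=(v_1,\dots,v_{2N})$ in $\ell_2$, write $\xi_k=\langle v_k,\xi\rangle$. Finally, put $\ell=2\varepsilon$ and $g^\ell(y)=\frac32\ell^2g(y/\ell)$.

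**Lemma 4.1.** *Let $\sigma>0$ and $\sigma^2\le N\le\sigma^2/(8\ell^2)$. Suppose that each family $v$ is assigned a pair $(g,Q)$ such that:*

*(a) $g^\ell\in\mathcal K_s(L)$;*

*(b) $Q\subset\{1+\sigma\xi_k\le t\}$ for every $k$, and $A(-\frac2\sigma\sum_kv_k)\in Q$;*

*(c) for $j\le N$, the answer to a query $x\perp v_j,\dots,v_{2N}$ is a function of $x,v_1,\dots,v_j$ alone.*

*Then $\mathcal N_s(\varepsilon)>N$.*

*Proof.* The instance $(g^\ell,\ell Q)$ is admissible, since it has a solution of norm $2\ell\sqrt{2N}/\sigma\le1$. It also has property (c).

Run a method that makes at most $N$ queries. At its $j$th query, choose $v_j$ orthogonal to the earlier $v_i$ and to the first $j$ queries, and answer according to (c). When the method outputs $x$, choose the remaining $v_k$ orthogonal also to all queries and to $x$. All the answers are correct for the resulting family.

Average the inequalities in (b) over $k>N$. The resulting half-space contains $Q$, and so
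$$\operatorname{dist}(Ax,\ell Q)\ge\ell(1+\sigma^2/N)^{-1/2}>\varepsilon.\qquad\square$$

**Example 4.1** (the classical staircase [13]). Let $g=\frac12\|\cdot\|^2$, $\sigma^2=1/(4N)$, and
$$Q=\{2-k/(2N)+\sigma\xi_k\le t,\ \forall k\le2N\}.$$
Conditions (a) and (b) are clear. For (c), project $Ax$ onto the set given by the first $j$ constraints. This gives $\xi=x-\sigma\sum_{i\le j}\lambda_iv_i$ and $t=\sum_i\lambda_i$, with $\lambda_i\ge0$. Either $t\ge2$, or $t\ge2-j/(2N)-2\sigma^2=2-(j+1)/(2N)$. In both cases the remaining constraints hold. Hence $\mathcal N_s(\varepsilon)>\lfloor1/(12\varepsilon)\rfloor$ for every $s$ and all small $\varepsilon$.

This staircase descends a little with each constraint, which limits its length. We now construct steps that rise again as the method advances.

Choose smooth compactly supported functions $\vartheta,\chi$ on $\mathbb R$ with $\vartheta=1$ on $[0,1]$, $\chi=1$ on $[1/2,2]$, and $\chi=0$ near $0$. Put
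$$\Psi(\xi,u)=\vartheta(\|u\|^2)\langle\Phi(\xi),u\rangle.$$
Let $b\ge1$ bound $\Psi$, $\chi(t)\Psi$, and their first three derivatives in norm, and put $\delta_0=2^{-14}/b$. Take parameters
$$0<\delta\le\delta_0,\qquad0<\zeta\le\tfrac14,\qquad\sigma\zeta=\frac{\delta^2}{64},\qquad\nu=\frac{\delta^2\zeta^2}{192}.\tag{4.1}$$
With $Z_k=\{z\in\ell_2:\langle v_i,z\rangle\le-\zeta,\ \forall i\le k\}$, define
$$\Lambda_k(u)=\sup_{z\in Z_k}\max\{\langle\Phi(z),u\rangle,0\},\qquad\varphi_k(\xi,u)=1+\sigma\xi_k+\frac\delta{16}\Lambda_k(u).$$
Each $\Lambda_k$ is convex, nonnegative, and $1$-Lipschitz, with $\Lambda_k(0)=0$. It depends only on $v_1,\dots,v_k$.

Fix $j\le N$. Let $W=\{v_{j+1},\dots,v_{2N}\}^\perp$, and let $P$ be the orthogonal projection of $E$ onto the closed span of $\Phi(W)$. Testing against $\Phi(W)$ shows that
$$P\Phi(z'+z'')=e^{-\|z''\|^2/2}\Phi(z'),\qquad z'\in W,\ z''\perp W.\tag{4.2}$$
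We use two facts.

(S1) If $J$ is the reflection in $W$, then $(\xi,u)\mapsto(J\xi,\hat Ju)$ preserves $\Psi,\varphi_1,\dots,\varphi_j$.

(S2) If $\xi\in W$ and $\|u\|\le1$, then replacing $u$ by $Pu$ preserves $\Psi$ and does not increase $\varphi_1,\dots,\varphi_j$. This follows from (4.2), since $z'+z''\in Z_i$ implies $z'\in Z_i$ for $i\le j$.

**Lemma 4.2.** *Let $\xi\in W$, $\xi_j>-\zeta$, $u=Pu$, and $\|u-\delta\Phi(\xi)\|\le\delta/4$. Then, at $(\xi,u)$,*
$$\varphi_k\le\max_{i\le j}\varphi_i-\nu+\sigma\max\{-\xi_j,0\},\quad\forall k>j.$$

*Proof.* Every $z=z'+z''\in Z_k$ has $z'\in Z_j$ and $\|z''\|\ge\zeta$. By (4.2),
$$\Lambda_k(u)\le e^{-\zeta^2/2}\Lambda_j(u)\le(1-\zeta^2/3)\Lambda_j(u).$$
If $\Lambda_j(u)\ge\delta/4$, this gives $\varphi_k\le\varphi_j-\sigma\xi_j-\nu$, as required.

Otherwise $\varphi_k\le1+\sigma\zeta-\nu$, and it suffices to find $i\le j$ with $\varphi_i\ge1+\sigma\zeta$. Let $i\le j$ be the first index with $\xi_i>-\zeta$. If $\xi_i\ge\zeta$, we are done. If not, $z=\xi-(\xi_i+\zeta)v_i$ lies in $Z_i$ and $\|z-\xi\|\le1/2$. Then $\Lambda_i(u)\ge\delta e^{-1/8}-\delta/4\ge\delta/2$, and
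$$\varphi_i\ge1-\sigma\zeta+\delta^2/32=1+\sigma\zeta.\qquad\square$$

**Example 4.2** ($1<s<2$). Take $\delta=\delta_0$ and $\sigma\ge1$ in (4.1), so that $\nu$ is a constant multiple of $\sigma^{-2}$. The steps are now steep. We design a kernel for which the Bregman projection of $Ax$ nevertheless reveals only one new direction.

Define the smoothed maximum
$$\Omega_j=\max\Big\{\sum_{i\le j}\lambda_i\varphi_i+\frac\nu2\Big(1-\sum_{i\le j}\lambda_i^2\Big):\lambda_i\ge0,\ \sum_{i\le j}\lambda_i=1\Big\}.$$
It is convex, nondecreasing in $j$ and in each $\varphi_i$, and lies between $\max_{i\le j}\varphi_i$ and $\max_{i\le j}\varphi_i+\nu/2$. An index whose value is at least $\nu$ below the maximum has optimal weight zero. The function $\Omega_j$ is $\delta/16$-Lipschitz in $u$. In $\xi$, it is $\sigma$-Lipschitz with $\sigma^2/\nu$-Lipschitz gradient.

Let $\psi(a)=\max_{0\le\lambda\le4}\{\lambda(a+2)-\lambda^2/2\}$. This function is convex, nondecreasing, and $4$-Lipschitz, with $1$-Lipschitz derivative. It satisfies $\psi(a)\le\frac12(a+2)^2$, with equality for $|a|\le2$. Put
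$$\begin{aligned}G_j(\xi)&=\tfrac12\|\xi\|^2+\min_{u\in E}\big\{\psi(\Omega_j(\xi,u))+\tfrac12\|u\|^2-\delta\Psi(\xi,u)\big\},\\g_0(y)&=\tfrac12\|\xi\|^2+\tfrac12(t+2)^2+\tfrac12\|u\|^2-\delta\Psi(\xi,u),\\g_1(y)&=G_{2N}(\xi)+\tfrac12t^2+\tfrac12\|u\|^2-\tfrac32.\end{aligned}$$
With $X_j=\{\xi:\sigma\xi_i\le\frac12,\ \forall i\le j\}$, the instance is
$$g=\max_{0\le\lambda\le1}\big\{(1-\lambda)g_0+\lambda g_1-\lambda^2/4\big\},\qquad Q=\{y:\xi\in X_{2N},\ \Omega_{2N}(\xi,u)\le t\}.$$
Thus $g\ge g_0$, with equality where $g_1\le g_0$, and $g=g_1-\frac14$ where $g_1\ge g_0+\frac12$. Condition (b) is immediate.

*Verification of (a).* The functions $G_j$, $g_0$, $g_1$, and $g$ are $\frac23$-strongly convex, since partial minimization and maxima preserve strong convexity. The function $G_j-\frac12\|\cdot\|^2$ is an infimum of $O(\sigma)$-Lipschitz functions with $O(\sigma^4)$-Lipschitz gradients. It is therefore $O(\sigma)$-Lipschitz, and $G_j$ is convex and semiconcave with constant $O(\sigma^4)$. Hence $G_j$ has an $O(\sigma^4)$-Lipschitz gradient [22, Theorem 18.15].

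The quadratic terms cancel in $g_1-g_0$, so its gradient is bounded by $O(\sigma)$ and is $O(\sigma^4)$-Lipschitz. The same then holds for $y\mapsto\nabla g(y)-y$. With $d=\|y-y'\|$ and an absolute constant $c_1$, we obtain
$$\|\nabla g^\ell(y)-\nabla g^\ell(y')\|\le\tfrac32d+c_1\min\{\ell\sigma,\sigma^4d\}\le\tfrac32d+c_1\ell^{2-s}\sigma^{3s-2}d^{s-1}.$$
Choose $\sigma$ by $c_1\ell^{2-s}\sigma^{3s-2}=1/2$. For small $\varepsilon$ we have $\sigma\ge1$, and (a) holds.

*Verification of (c).* Call $\xi\in W$ *good* if $\xi_j=0$ or if $\sigma\xi_i=1/2$ for some $i\le j$. Let $u$ attain the minimum in $G_j(\xi)$ at a good point.

Optimality gives $\|u-\delta\nabla_u\Psi(\xi,u)\|\le\delta/4$. Thus $\|u\|<1$, and so $\|u-\delta\Phi(\xi)\|\le\delta/4$. By (S2), $u=Pu$. For $k>j$ we then have $\varphi_k\le\max_{i\le j}\varphi_i-\nu$. This follows from Lemma 4.2 if $\xi_j=0$, and otherwise from $\varphi_i\ge3/2$ and $\varphi_k\le1+\delta$. Since $\Omega_{2N}\ge\Omega_j$ and $G_{2N}\ge G_j$ everywhere, we conclude that
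$$\Omega_{2N}(\xi,u)=\Omega_j(\xi,u),\qquad G_{2N}(\xi)=G_j(\xi),\qquad\nabla G_{2N}(\xi)=\nabla G_j(\xi).\tag{4.3}$$

Now let $x\perp v_j,\dots,v_{2N}$. Then $x$ is good and $\Omega_{2N}(x,\cdot)\ge1$, so
$$g_1(Ax)-g_0(Ax)\ge\psi(1)-b\delta-\tfrac72>\tfrac12.$$
Hence $g(Ax)=G_j(x)-\frac74$ and $\nabla g(Ax)=(\nabla G_j(x),0,0)$.

Let $\xi$ minimize $G_j-\langle\nabla G_j(x),\cdot\rangle$ on $X_j$. By (S1) and uniqueness, $\xi\in W$. Either a constraint is active or $\xi=x$, so $\xi$ is good. Let $u$ attain the minimum in $G_j(\xi)$, and put $t=\Omega_j(\xi,u)$ and $p=(\xi,t,u)$. Then $1\le t\le1.6$ and $\|u\|\le2\delta$. By (4.3),
$$p\in Q,\qquad g_0(p)=G_j(\xi),\qquad g_1(p)-g_0(p)=\tfrac12t^2+\tfrac12\|u\|^2-\tfrac32<0.$$
So $g=g_0$ near $p$. On the other hand, every $y'=(\xi',t',u')\in Q$ satisfies $\xi'\in X_j$ and $g(y')\ge g_0(y')\ge G_j(\xi')$. Therefore $p=\Pi_Q^g(Ax)$. Since $g_0$ does not depend on $v$, the whole answer depends only on $x,v_1,\dots,v_j$.

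Lemma 4.1 applies with $N=\lfloor\sigma^2/(8\ell^2)\rfloor$, which has order $\varepsilon^{-4s/(3s-2)}$.

**Example 4.3** ($2\le s\le7/3$). In (4.1), take $\delta=\delta_0\ell^{s-2}$, $\zeta=\delta^{1/2}$, and $\sigma=\delta^{3/2}/64$. Put
$$g(y)=\tfrac12\|y\|^2-\delta\chi(t)\Psi(\xi,u),\qquad Q_j=\{y:\varphi_i(\xi,u)\le t,\ \forall i\le j\},\qquad Q=Q_{2N}.$$
We have $I\preceq\nabla^2g^\ell\preceq2I$. Over a distance $d$, this Hessian changes by at most $\frac32b\delta\min\{2,d/\ell\}\le d^{s-2}$. Thus (a) holds, and (b) is immediate.

For (c), let $x\perp v_j,\dots,v_{2N}$ and $p=(\xi,t,u)=\Pi^g_{Q_j}(Ax)$. Since $Q\subset Q_j$, it suffices to prove that $p\in Q$. By (S1), $\xi\in W$. Since $\nabla g(Ax)=Ax$ and Slater's condition holds,
$$Ax-p+\delta\nabla(\chi\Psi)(p)=\sum_{i\le j}\lambda_i\Big(\sigma v_i,-1,\frac\delta{16}e_i\Big),\qquad\lambda_i\ge0,\ \|e_i\|\le1.\tag{4.4}$$
With $\lambda=\sum_i\lambda_i$, the three components give
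$$\xi_j\ge-b\delta-\sigma\lambda,\qquad\lambda\le t+b\delta,\qquad\|u\|\le b\delta+\delta\lambda/16.$$
Together with $t\ge1+\sigma\xi_j$, these imply $t>1/2$ and $\|u\|\le t/2$.

If $t\ge2$, then $\varphi_k\le1+\|u\|\le t$ for every $k>j$.

If $t<2$, then $\chi\Psi=\langle\Phi(\xi),u\rangle$ near $p$. Now (4.4) gives
$$\lambda=t,\qquad\|u-\delta\Phi(\xi)\|\le\delta/8,\qquad\xi_j\ge-2\delta^2-2\sigma\ge-3\sigma>-\zeta.$$
By (S2), $u=Pu$. Since $3\sigma^2\le\nu$, Lemma 4.2 gives $\varphi_k\le t$ for every $k>j$. This proves (c).

Lemma 4.1 applies with $N=\lfloor\sigma^2/(8\ell^2)\rfloor$, which has order $\delta^3/\varepsilon^2$, that is, $\varepsilon^{-(8-3s)}$.

Combining the three examples with Theorems 3.1 and 3.2 gives the main result.

**Theorem 4.1.** *Fix $L\ge2$ and $s\in(1,3]$. For the deterministic CQ-type methods of Definition 2.2, the following hold for all sufficiently small $\varepsilon$, with positive constants independent of $\varepsilon$.*

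*(i) If $s\le2$, then*
$$c\,\varepsilon^{-4s/(3s-2)}\le\mathcal N_s(\varepsilon)\le c'\varepsilon^{-4s/(3s-2)}.$$

*(ii) If $s>2$, then, for every $a>0$,*
$$c\,\varepsilon^{-\max\{1,\,8-3s\}}\le\mathcal N_s(\varepsilon)\le c_a\,\varepsilon^{-\max\{1,\,8-3s\}-a}.$$

**Remark 4.1.** (i) The kernels in Examples 4.1 and 4.3 do not depend on $v$. Suppose that $g$ is known in advance and only projections are counted. Then the exponents for $s\ge2$, including the threshold $7/3$, are unchanged. For $s<2$ the exponent becomes $2$, by the iteration bound in Theorem 3.1 and the inclusion $\mathcal K_2(L)\subset\mathcal K_s(L)$.

(ii) The restriction to points $Ax$ is essential. If $\Pi_Q^g\nabla g^*$ may be evaluated anywhere, one can apply the accelerated method of Auslender and Teboulle [20] to $\frac12\|Ax-q\|^2$ on $C\times Q$. Its $O(1/n^2)$ rate gives residual $\varepsilon$ in $O(1/\varepsilon)$ steps. For $s<7/3$, Theorem 4.1 therefore separates this product-space method from all CQ-type methods by a power of $1/\varepsilon$.

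## 5. Conclusion

For split feasibility, the regularity of the image-space kernel determines how far the Bregman CQ scheme of [1] can be accelerated by deterministic methods with the same information. The optimal exponent falls from nearly $4$ for barely differentiable kernels to $1$ at class $C^{7/3}$. We have not determined whether the factor $\varepsilon^{-o(1)}$ for $s>2$ can be removed. For nonzero $F_1$ and $F_2$ the class of problems only grows, so the lower bounds remain valid, but we do not claim matching upper bounds there.
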